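# Chords Instead of Tangents: A Short Proof of the Approximate Blackwell Theorem in Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) mechanisms can be compared through their trade-off functions, their privacy profiles or their Bayes error functions. Kaissis et al. (2024) showed that one number, the $\Delta$-divergence, measures the failure of Blackwell dominance in all three descriptions. The proofs of this equivalence known to us rest on convex duality, on a supporting line or on the Neyman–Pearson lemma. Here, we give a proof which uses none of these. If a point lies below a trade-off curve, the ratio of its vertical and horizontal distances to the curve gives the odds of a prior which detects this. The theorem follows from that observation by exchanging two quantifiers. We also derive the composition bound of the same paper directly from the classical Berry–Esseen inequality.

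## 1. Introduction

The protection offered by a DP mechanism is described by a whole curve, and the curves of two mechanisms with the same reported $(\varepsilon,\delta)$ typically cross. Neither mechanism is then more private against every adversary, and one would like to know how much can be lost by choosing between them. Kaissis et al. (2024) measure this loss by the *$\Delta$-divergence*, the smallest diagonal shift which moves one trade-off curve below the other. Their main theorem (Theorem 2 below) identifies this shift with the largest gap between the Bayes error functions, and with a weighted gap between the privacy profiles. The divergence has since been used to judge how faithfully a reported guarantee represents a mechanism (Gomez et al., 2025).

The theorem has one substantial step: from a point at which the shifted curves are in the wrong order, one must produce a prior at which the Bayes errors are too far apart. The usual approach is to find a prior for which a given point of the curve is *optimal*, that is, a tangent. This calls for an existence theorem. It also calls for care at the ends of the curve, where the tangent can be vertical or horizontal, as it is for the Gaussian mechanism. However, optimality is more than the step needs. *A chord is enough, and its slope can be written down.*

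**Contributions** We prove the theorem in full from one chord (Lemma 1) and one chain of equivalences. The argument uses the definition of convexity and the intermediate and extreme value theorems on an interval. It needs no separate treatment of the ends of the curve, and it assumes neither symmetry nor absolute continuity. When approximate dominance fails, it gives an explicit $\varepsilon$ and an explicit prior at which it fails. As a secondary result, we give a short proof of the composition bound of Kaissis et al. (Theorem 3).

**Related Work** Exact comparison of experiments is due to Blackwell (1953), and approximate comparison to Le Cam (1964). For binary experiments, the link between shifted power functions and Bayes risks belongs to Torgersen's theory of deficiency (Torgersen, 1970; 1991); see Liese & Vajda (2008) for a later account. Renes (2016, Theorem 2) proves a related shifted-curve criterion for finite vectors, with linear programming duality as the main tool.

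In DP, Dong et al. (2022) relate trade-off functions to privacy profiles by convex conjugation, and Regehr et al. (2026, Proposition 9) obtain the equivalence of the two exact orderings from Fenchel–Moreau duality. The closest proof to ours is that of Kaissis et al. (2024), who establish four implications separately. Two use conjugates, one uses a supporting line, and the remaining one is a direct estimate.

The *statement* of Lemma 1 is classical. It is the reconstruction of a trade-off function from its Bayes errors (Kaissis et al., 2024, Equation 4), read at a single point. The change of variables (3) and the exchange of quantifiers are also standard. Our contribution is the chord proof of the lemma and the resulting proof of the theorem. We have not found this argument in the literature, although it may be folklore in planar convexity.

**Notation and Background** A mechanism $\mathcal M$ is represented by a tightly dominating pair $(P,Q)$ (Zhu et al., 2022). Its trade-off function $f(\alpha)$ is the least Type-II error among tests of $P$ against $Q$ with Type-I error at most $\alpha$. We use only the following standard properties of $f$:

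> $f:[0,1]\to[0,1]$ is convex, continuous and non-increasing, and $f(1)=0$.

We set $f(\alpha)=0$ for $\alpha>1$. The privacy profile is

$$\delta(\varepsilon)=\max_{\alpha\in[0,1]}\big(1-f(\alpha)-e^{\varepsilon}\alpha\big),\qquad \varepsilon\in\mathbb R. \tag{1}$$

Appendix A recalls why these facts hold. A tilde marks the objects belonging to a second mechanism $\widetilde{\mathcal M}$. Theorems, definitions and the corollary are numbered as in Kaissis et al. (2024), and their proofs are in Appendix B.

## 2. A Bayesian Reading of a Chord

An adversary who gives weight $\pi\in[0,1]$ to Type-I errors can achieve the *Bayes error*

$$R_{\min}(\pi)=\min_{\alpha\in[0,1]}\big(\pi\alpha+(1-\pi)f(\alpha)\big). \tag{2}$$

Allowing all $\alpha\ge0$ does not change this minimum. The function $R_{\min}$ vanishes at $0$ and $1$. It is continuous, being a minimum of affine functions with slopes in $[-1,1]$. Comparing (1) with (2) gives

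$$1-\delta(\varepsilon)=(1+e^{\varepsilon})\,R_{\min}(\pi_\varepsilon),\qquad \pi_\varepsilon=\frac{e^{\varepsilon}}{1+e^{\varepsilon}}. \tag{3}$$

The next lemma says that Bayes errors detect every point below the curve.

**Lemma 1.** *For all $a,b\ge0$,*

$$f(a)\le b\iff \forall\pi\in[0,1]:\ R_{\min}(\pi)\le\pi a+(1-\pi)b .$$

The proof follows a simple picture. From a point $(a,b)$ below the curve, move up to meet the curve at $(a,f(a))$, and move right to meet it at $(a',b)$. Choose the prior under which these two points have the same Bayes error:

$$\frac{\pi}{1-\pi}=\frac{f(a)-b}{a'-a}=\frac{\text{vertical distance}}{\text{horizontal distance}}. \tag{4}$$

By convexity, the best point of the curve for this prior lies on the arc between them. Every point of that arc is at least as bad as $(a,b)$ in both errors, and strictly worse in at least one.

For example, $f(\alpha)=(1-\sqrt\alpha)^2$ has $R_{\min}(\pi)=\pi(1-\pi)$. The point $(1/9,1/4)$ is at vertical distance $7/36$ and horizontal distance $5/36$ from the curve, so (4) gives $\pi=7/12$. Indeed, $R_{\min}(\pi)=105/432$ exceeds $\pi a+(1-\pi)b=73/432$.

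## 3. Blackwell Comparisons

### 3.1. Universal Blackwell Dominance

We first recall the exact comparison, which we will obtain as the case $\mathfrak D=0$ of Theorem 2.

**Theorem 1.** *The three conditions $f\le\widetilde f$ on $[0,1]$, $\delta\ge\widetilde\delta$ on $\mathbb R$, and $R_{\min}\le\widetilde R_{\min}$ on $[0,1]$ are equivalent.*

### 3.2. Approximate Blackwell Dominance

When the curves cross, Kaissis et al. (2024) quantify the failure of these conditions as follows.

**Definition 1.** The $\Delta$-divergence is

$$\Delta(\mathcal M\,\|\,\widetilde{\mathcal M})=\inf\big\{\kappa\ge0 \;\big|\; \forall\alpha\in[0,1]:\ f(\alpha+\kappa)-\kappa\le\widetilde f(\alpha)\big\}.$$

Letting $\alpha$ range over $\mathbb R$, with their convention that trade-off functions equal $1$ on the negative axis, adds only inequalities which hold automatically.

**Definition 2.** We write $\mathcal M\succeq_{\mathfrak D}\widetilde{\mathcal M}$ if $\Delta(\mathcal M\,\|\,\widetilde{\mathcal M})\le\mathfrak D$.

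**Theorem 2** (Kaissis et al., 2024). *For any two mechanisms and any $\mathfrak D\ge0$, each of the following holds if and only if $\mathcal M\succeq_{\mathfrak D}\widetilde{\mathcal M}$:*

1. $\forall\alpha\in[0,1]:\ f(\alpha+\mathfrak D)-\mathfrak D\le\widetilde f(\alpha)$;
2. $\forall\varepsilon\in\mathbb R:\ \delta(\varepsilon)+\mathfrak D\,(1+e^{\varepsilon})\ge\widetilde\delta(\varepsilon)$;
3. $\forall\pi\in[0,1]:\ R_{\min}(\pi)-\widetilde R_{\min}(\pi)\le\mathfrak D$.

Lemma 1 turns clause 1 into a family of inequalities indexed by $\alpha$ and $\pi$. Grouping them by $\pi$ gives clause 3, and clause 2 is clause 3 in the variable $\varepsilon$. The same argument evaluates the divergence.

**Corollary 1.** $\Delta(\mathcal M\,\|\,\widetilde{\mathcal M})=\max_{\pi\in[0,1]}\big(R_{\min}(\pi)-\widetilde R_{\min}(\pi)\big)$.

The proof is explicit. If clause 1 fails at $\alpha$, apply (4) to $(a,b)=(\alpha+\mathfrak D,\widetilde f(\alpha)+\mathfrak D)$. Clause 3 then fails at the resulting prior, and clause 2 fails when $e^\varepsilon$ equals the ratio in (4).

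## 4. Emergent Blackwell Dominance

We next turn to composition, which is not needed for Theorem 2. In this section only, we adopt the standing assumptions of Kaissis et al. (2024): $P$ and $Q$ are mutually absolutely continuous, and $f$ is symmetric, meaning that $(Q,P)$ also has trade-off function $f$. The $N$-fold composition $\mathcal M^{\otimes N}$ is represented by $(P^N,Q^N)$. With $\ell=\log|f'|$, put

$$v_1=-\int_0^1\ell,\qquad v_2=\int_0^1\ell^2,\qquad v_3=\int_0^1|\ell+v_1|^3,\qquad v_4=\int_0^1|\ell|^3,$$

and let $s=\sqrt{v_2-v_1^2}$ and $\eta=v_1/s$. We assume $P\neq Q$, so that $\eta$ is defined.

We cite one result, the Berry–Esseen inequality. If $Z$ is the standardised sum of $N$ independent, identically distributed variables with variance $s^2>0$ and finite third absolute central moment $v_3$, then

$$\sup_z\big|\Pr(Z\le z)-\Phi(z)\big|\le \frac{Cv_3}{s^3\sqrt N}, \tag{5}$$

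where $\Phi$ is the standard normal distribution function. One may take $C=0.4748$ (Shevtsova, 2011, Corollary 1).

**Theorem 3.** *If $v_4,\widetilde v_4<\infty$ and $N/\widetilde N\ge\widetilde\eta^2/\eta^2$, then*

$$\Delta\big(\mathcal M^{\otimes N}\,\|\,\widetilde{\mathcal M}^{\otimes\widetilde N}\big)\le C\left(\frac{\eta^3v_3}{\sqrt N\,v_1^3}+\frac{\widetilde\eta^3\widetilde v_3}{\sqrt{\widetilde N}\,\widetilde v_1^3}\right).$$

Kaissis et al. deduce this, with $0.56$ in place of $C$, from the central limit theorem for trade-off functions of Dong et al. (2022). Applying (5) to the privacy loss is an idea of Sommer et al. (2019) and Dong et al. (2022). We apply it inside the minimum that defines the Bayes error, so the trade-off function of the composition never has to be estimated. The smaller constant comes only from using the inequality for identically distributed summands.

## 5. Discussion and Conclusion

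The approximate Blackwell theorem reduces to one fact about a point and a convex curve. Proofs by tangents, conjugates or most powerful tests obtain this fact from a more general theorem. The chord obtains it directly from two points of the curve. Both distances in (4) are positive and finite, so the prior never degenerates to $0$ or $1$ and no limiting argument is needed.

The equivalence of the three clauses uses nothing about $\widetilde f$ except that it is non-negative. It therefore also holds when $\widetilde f$ is, for instance, the non-convex empirical curve of a privacy audit, provided the extrema in (1) and (2) are read as a supremum and an infimum. Blackwell's characterisation of dominance by post-processing is a separate statement. It is not part of Theorem 2, and we neither use nor prove it.

## Impact Statement

This work simplifies the justification of an existing method for comparing privacy guarantees. It introduces no new mechanism or attack.

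# Appendix

## A. Extended Background

The facts in this appendix are standard (Dong et al., 2022), and Kaissis et al. (2024) also take them as given. We verify them to show that they conceal no duality.

**Trade-off Functions** A test $\phi$ takes values in $[0,1]$ and has errors $\alpha_\phi=\mathbb E_P\phi$ and $\beta_\phi=1-\mathbb E_Q\phi$. For $\alpha\ge0$, we have $f(\alpha)=\inf\{\beta_\phi:\alpha_\phi\le\alpha\}$. This function is non-increasing, and the test $\phi\equiv1$ shows that it vanishes on $[1,\infty)$. It is convex because tests can be mixed, and hence continuous on $(0,\infty)$.

For continuity at $0$, let $L$ be the $P$-density of the absolutely continuous part of $Q$. Rejecting on a $P$-null set which carries the singular part gives $f(0)\le\mathbb E_PL$. Any test with $\alpha_\phi\le\alpha$ satisfies

$$\beta_\phi\ge\mathbb E_P[\min(L,n)(1-\phi)]\ge\mathbb E_P\min(L,n)-n\alpha.$$

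Letting $\alpha\downarrow0$ and then $n\to\infty$ gives $f(0+)\ge\mathbb E_PL\ge f(0)$.

**Bayes Error and Privacy Profile** For $u,w\ge0$, the definition of $f$ gives

$$\inf_\phi\,(u\alpha_\phi+w\beta_\phi)=\min_{\alpha\in[0,1]}\big(u\alpha+wf(\alpha)\big).$$

Thus (2) is the least Bayes error over all tests. Likewise, (1) equals $\sup_\phi(\mathbb E_Q\phi-e^\varepsilon\mathbb E_P\phi)$, the usual hockey-stick definition of the privacy profile.

## B. Proofs

### B.1. The Approximate Blackwell Theorem

**Proof of Lemma 1.** If $f(a)\le b$, take $\alpha=a$ in (2).

Suppose instead that $f(a)>b$. Since $f$ is continuous and $f(1)=0\le b$, there is an $a'\in(a,1]$ with $f(a')=b$. Define $\pi\in(0,1)$ by

$$\pi(a'-a)=(1-\pi)\big(f(a)-b\big).$$

The convex function $g(x)=\pi x+(1-\pi)f(x)$ then satisfies $g(a)=g(a')$. So $g\ge g(a)$ outside $[a,a']$, and $g$ attains its minimum at some $x\in[a,a']$. There, $x\ge a$ and $f(x)\ge f(a')=b$. These cannot both be equalities, because $f(a)>b$. Hence

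$$R_{\min}(\pi)=\pi x+(1-\pi)f(x)>\pi a+(1-\pi)b. \qquad\blacksquare$$

**Proof of Theorem 2, Corollary 1 and Theorem 1.** Apply Lemma 1 to $(a,b)=(\alpha+\mathfrak D,\widetilde f(\alpha)+\mathfrak D)$, and then minimise over $\alpha$. With $\alpha$ and $\pi$ ranging over $[0,1]$,

$$\begin{aligned}
&\forall\alpha:\ f(\alpha+\mathfrak D)\le\widetilde f(\alpha)+\mathfrak D\\
\iff{}&\forall\alpha\ \forall\pi:\ R_{\min}(\pi)\le\pi\alpha+(1-\pi)\widetilde f(\alpha)+\mathfrak D\\
\iff{}&\forall\pi:\ R_{\min}(\pi)\le\widetilde R_{\min}(\pi)+\mathfrak D .
\end{aligned}$$

So clauses 1 and 3 are equivalent. By (3),

$$\widetilde\delta(\varepsilon)-\delta(\varepsilon)=(1+e^\varepsilon)\big(R_{\min}(\pi_\varepsilon)-\widetilde R_{\min}(\pi_\varepsilon)\big).$$

So clause 2 is clause 3 for $\pi\in(0,1)$, and at $\pi\in\{0,1\}$ clause 3 merely says $0\le\mathfrak D$.

Finally, since clauses 1 and 3 are equivalent for every shift, the set in Definition 1 is the closed half-line starting at $\max_\pi(R_{\min}(\pi)-\widetilde R_{\min}(\pi))\ge0$. This proves Corollary 1 and shows that $\mathcal M\succeq_{\mathfrak D}\widetilde{\mathcal M}$ is equivalent to clause 3. Theorem 1 is the case $\mathfrak D=0$. $\blacksquare$

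### B.2. The Composition Bound

**Proof of Theorem 3.** Let $X$ and $Y$ denote $\log(dQ/dP)$ under $P$ and under $Q$, respectively, and let $\pi\in(0,1)$. The Bayes error of a test $\phi$ is $\mathbb E_P[\pi\phi+(1-\pi)e^X(1-\phi)]$. The integrand is minimised by rejecting when $X>\log\frac{\pi}{1-\pi}$, so a threshold test is optimal and

$$R_{\min}(\pi)=\mathbb E\min\big(\pi,(1-\pi)e^X\big).$$

*The law of the privacy loss.* We have $\pi\alpha+(1-\pi)f(\alpha)=\int_0^\alpha\pi+\int_\alpha^1(1-\pi)|f'|$, and $|f'|$ is non-increasing. Therefore we also have $R_{\min}(\pi)=\int_0^1\min(\pi,(1-\pi)|f'|)$. It follows that

$$\mathbb E\min(t,e^X)=\int_0^1\min(t,|f'|)\qquad\text{for all } t>0.$$

Taking right derivatives in $t$ shows that $X$ has the law of $\ell(U)$, with $U$ uniform on $[0,1]$. The same argument for $(Q,P)$ shows, by symmetry, that $-Y$ has this law too. Thus $X$ has mean $-v_1$, variance $s^2$ and third absolute central moment $v_3<\infty$. Since $\mathbb Ee^X=1$ and $P\ne Q$, the variable $X$ is not constant. Hence $s>0$, and $v_1>0$ by Jensen's inequality.

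*The Bayes error of the composition.* Let $S$ be a sum of $N$ independent copies of $X$, and put

$$m=\eta\sqrt N,\qquad Z=\frac{S}{s\sqrt N}+m,\qquad \gamma=\frac{Cv_3}{s^3\sqrt N}.$$

The log-likelihood ratio of the composition is distributed as $S$ under $P^N$ and as $-S$ under $Q^N$. Thresholding it at $zs\sqrt N$ gives Type-I error $\Pr(Z>m+z)$ and Type-II error $\Pr(Z\ge m-z)$. By (5) and the continuity of $\Phi$, these are within $\gamma$ of $\Phi(-z-m)$ and $\Phi(z-m)$, respectively. Since a threshold test is optimal, the Bayes error of $\mathcal M^{\otimes N}$ at $\pi$ is within $\gamma$ of

$$\rho_m(\pi)=\inf_{z\in\mathbb R}\big(\pi\,\Phi(-z-m)+(1-\pi)\,\Phi(z-m)\big).$$

*Comparison.* The quantity $\rho_m(\pi)$ is non-increasing in $m$, and the hypothesis says that $m\ge\widetilde m$. The Bayes error of $\mathcal M^{\otimes N}$ therefore exceeds that of $\widetilde{\mathcal M}^{\otimes\widetilde N}$ by at most $\gamma+\widetilde\gamma$ on $(0,1)$, and both vanish at $0$ and $1$. Corollary 1 and the identity $s^{-3}=\eta^3/v_1^3$ give the claim. $\blacksquare$
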